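\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{mdef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathcal{S}^{q-1}}
\newcommand{\cqfd}{\hfill$\square$\vspace{3mm}}

\begin{document}

\title{Every Density on the Sphere is a Function of\\
Finitely Many Fixed Distance-based Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes optimality of classifiers built on global depths rests on symmetry assumptions, under which the density is a function of the depth. We show that symmetry is not needed if several depths are used together. For each $q\geq2$, we give a finite list of rotation-invariant metrics on the unit sphere of $\R^q$ such that every density is almost everywhere a function of the corresponding distance-based depths. The list has twelve members for $q=3$, but its length grows very fast with $q$. It yields a depth-versus-depth classifier that is Bayes consistent for all pairs of absolutely continuous populations. If the distances are Lipschitz and may be drawn at random, the number needed is exactly $q$. For any given pair of populations, $q$ suitably drawn depths almost surely retain all information on the label. With $q-1$ depths, there are almost separable populations on which every rule based on the population depths is, with high probability, hardly better than a coin. We also obtain a finite list of affine-invariant depths with convex regions that recovers every multivariate density with finite second moments.
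\end{abstract}

\section{Introduction}

Observations on the sphere $\Sp=\{x\in\R^q:\|x\|=1\}$ come with no preferred system of coordinates. A depth function describes such an observation without coordinates, by measuring how central it is in a distribution \citep{LS92}. Among the simplest are the distance-based depths of \citet{PPP18},
\begin{equation}\label{depth}
D_d(\theta,H)=d^{\sup}-E_H[d(\theta,W)],
\end{equation}
where $d$ is a rotation-invariant distance with maximum $d^{\sup}$ and $W$ has distribution $H$. Their sample versions are averages, and so are cheap in any dimension. Those authors used them to classify directional data, found that the choice of $d$ matters, and named classification as a direction for further work.

The basic depth-based classifier assigns a point to the population in which it is deepest \citep{GC05}. The depth-versus-depth (DD) classifier of \citet{LCL12} instead learns a separator in the plot of the depths with respect to both populations, and \citet{CFO17} allow several depths in this plot. The optimality theory of these methods relies on one fact: under a suitable symmetry, \emph{the density is a function of the depth}. The symmetry is typically elliptical in the multivariate case and rotational on the sphere; for the latter, see \citet{NDBP24}.

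This limitation is usually blamed on depth itself. \citet{PVB15} attribute it to the global nature of the procedures, and \citet{PM19} to the fact that depths are suited to unimodal distributions. Accordingly, the remedies use neighborhoods or kernels that shrink as the sample grows, as in these two papers and in \citet{DSG16}. A localized depth for classifying directional data is studied by \citet{GRP26}. This leaves a basic question. \emph{Can finitely many global depths, fixed in advance, retain all the information needed for classification, whatever the densities? If so, how many are needed?}

Our main result is that they can. We construct a finite list of metrics, depending on $q$ only, such that every density on $\Sp$ is almost everywhere a function of its depths~(\ref{depth}). No symmetry, unimodality or smoothness is assumed. When the distances may be drawn at random, we also find the exact number: $q$ distances suffice almost surely for any given pair of populations, whereas $q-1$ Lipschitz distances, however they are drawn, can be nearly useless. For deterministic lists, we do not determine the minimal length.

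The main result is not an embedding theorem. Depths share the symmetries of $H$, so they cannot always separate points; at the uniform distribution, they are constant. One must show that the points they confuse have the same density, although the density is chosen after the distances. We do so by proving that a number of iterated Laplacians of an analytic function, depending on the dimension only, separate almost all points as well as the whole sequence does. The proof uses an ascending chain of left ideals of differential operators. Ascending chains are a classical tool for the observability of polynomial dynamical systems \citep{In77}, and bounding their length through degrees goes back to \citet{Se71}. Our upper bound for random distances adapts the dimension count of \citet{SYC91} and \citet{BGS20}.

Section~\ref{secdef} introduces the distances. Section~\ref{secmain} states the main result, and Section~\ref{secnumber} treats the number of depths. Section~\ref{secappl} gives a consistent classifier and the multivariate version. Section~\ref{secdisc} discusses what remains open. All proofs are in the appendix.

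\section{DD-plots based on several distances}\label{secdef}

Throughout, $q\geq 2$ and $\sigma$ is the uniform distribution on $\Sp$. Densities on $\Sp$ are taken with respect to $\sigma$. All distances have the form $d(\theta,\psi)=\delta(\theta'\psi)$ with $\delta$ continuous. We call $d$ \emph{Lipschitz} if $d(\theta,\cdot)$ is Lipschitz, as it is for the arc length, cosine and chord distances.

\begin{mdef}[DD-map and sufficiency]
For a list of $m$ distances and distributions $H_1,H_2$ on $\Sp$, the \emph{DD-map} $Z:\Sp\to\R^{2m}$ has coordinates $D_d(\cdot,H_\ell)$, for $d$ in the list and $\ell=1,2$. It is \emph{sufficient} if $dH_1/d(H_1+H_2)$ is $(H_1+H_2)$-almost everywhere a Borel function of $Z$.
\end{mdef}

If $Z$ is sufficient, then, for any prior probabilities, some rule depending on $Z$ only attains the Bayes risk.

The \emph{$H$-profile} of $\theta$ is the distribution of $\|\theta-W\|$ under $H$; see \citet{Me11} and \citet{DCM24} for this notion. It determines every distance-based depth of $\theta$ with respect to $H$.

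We now define our distances. The Laplace--Beltrami operator $\Delta$ acts on functions of $t=\theta'w$ as
$$
\mathcal L=(1-t^2)\frac{d^2}{dt^2}-(q-1)\,t\,\frac{d}{dt}.
$$
Let $K_0(t)=1/(2-t)$ and $K_j=\mathcal L^jK_0$. Writing $s=\|\theta-\psi\|$, so that $\theta'\psi=1-s^2/2$, put
\begin{equation}\label{dist}
d_*(\theta,\psi)=s-\frac{s^2}{8},\qquad
d_j(\theta,\psi)=d_*(\theta,\psi)+\varepsilon_j\{K_j(1)-K_j(\theta'\psi)\},\quad j\geq0 .
\end{equation}
Here, $\varepsilon_j>0$ is such that the first two derivatives of $s\mapsto\varepsilon_jK_j(1-s^2/2)$ are at most $1/4$ in absolute value on $[0,2]$. Each distance in~(\ref{dist}) is then a strictly increasing concave function of $s$ that vanishes at $0$. It is therefore a metric, and it is Lipschitz with constant at most $5/4$. Moreover,
\begin{equation}\label{lap}
D_{d_j}(\theta,H)-D_{d_*}(\theta,H)=\varepsilon_j\Delta^ju_H(\theta)+\mbox{constant},
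\end{equation}
where $u_H(\theta)=E_H[K_0(\theta'W)]$ is real-analytic for every $H$.

The length of our list is governed by a combinatorial quantity. Let $\N=\{0,1,\ldots\}$. Denote by $L(p)$ the maximal length $k$ of a sequence $\alpha_0,\ldots,\alpha_{k-1}$ in $\N^p\setminus\{0\}$ such that
\begin{equation}\label{bad}
|\alpha_j|\leq j+2\ \mbox{ for all }j,\qquad \alpha_j-\alpha_i\notin\N^p\ \mbox{ for all }i<j,
\end{equation}
where $|\alpha|$ is the sum of the entries of $\alpha$.

\begin{prop}\label{propL}
$L(p)$ is finite for every $p\geq1$. Moreover, $L(1)=2$ and $L(2)=10$.
\end{prop}

\section{Sufficiency of finitely many depths}\label{secmain}

\begin{thm}{\textbf{(The density is a function of the depths)}}\label{thmain}
Let $L=L(q-1)$, and let $\mathbf D(\theta,H)\in\R^{L+2}$ collect the depths associated with $d_*,d_0,\ldots,d_L$.
\begin{itemize}
\item[(i)] For any distribution $H$, there is a $\sigma$-null set outside of which two points with the same value of $\mathbf D(\cdot,H)$ have the same $H$-profile.
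\item[(ii)] If $H$ has a density $f$, there is a Borel function $G_H$ such that
$$
f(\theta)=G_H(\mathbf D(\theta,H))\quad\mbox{for $\sigma$-almost every }\theta.
$$
\item[(iii)] The DD-map of this list is sufficient for every pair of absolutely continuous distributions.
\end{itemize}
\end{thm}

The list has four members on the circle and twelve on $\mathcal S^2$. By~(i), off a null set, these depths determine every other distance-based depth, however localized its distance. The theorem derives from the following result, which involves no genericity assumption.

\begin{thm}{\textbf{(Finite determination of iterated Laplacians)}}\label{thlap}
Let $M$ be a connected real-analytic Riemannian manifold of dimension $p$, and let $u:M\to\R$ be real-analytic. There is a set $N\subset M$ of volume zero such that, for $x,y\notin N$,
$$
\Delta^ju(x)=\Delta^ju(y)\mbox{ for }0\leq j\leq L(p)
\quad\Longrightarrow\quad
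\Delta^ju(x)=\Delta^ju(y)\mbox{ for all }j\geq0 .
$$
\end{thm}

The point is that $L(p)$ does not depend on $u$. The idea of the proof is as follows. Off a null set, a coincidence at $x$ and $y$ extends to a local diffeomorphism $\tau$ that preserves the first Laplacians of $u$. This map need not be an isometry. Its failure to commute with $\Delta$ is a differential operator $E$ of order at most two, and $E\Delta^ju=0$ for $j<L(p)$. We show that these equations imply all the later ones, whatever $E$ is.

Absolute continuity cannot be dropped from Theorem~\ref{thmain}(iii), even by changing the list.

\begin{prop}\label{propatoms}
For every finite list of distances, there are distributions $H_1,H_2$, each with one atom, whose DD-map is not sufficient.
\end{prop}

\section{The number of depths}\label{secnumber}

Randomization removes the obstruction in Proposition~\ref{propatoms} and shortens the list. Let $\xi_{ij}$ be independent and uniform on $[0,1]$, and put
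\begin{equation}\label{rand}
d^{(i)}=d_*+\sum_{j\geq0}2^{-j-1}\xi_{ij}\,(d_j-d_*),\qquad i=1,\ldots,m .
\end{equation}
These are convex combinations of the distances in~(\ref{dist}), hence Lipschitz metrics. They are drawn once, without looking at the data.

\begin{thm}{\textbf{($q$ random depths suffice)}}\label{thrand}
Fix arbitrary distributions $H_1,H_2$ on $\Sp$. The DD-map of the list~(\ref{rand}) is almost surely sufficient in each of the following cases:
\begin{itemize}
\item[(i)] $m\geq q$;
\item[(ii)] $m\geq r+1$, and each $H_\ell$ is invariant under all orthogonal maps that fix pointwise some subspace $V_\ell$ of dimension $r<q$;
\item[(iii)] $H_1$ and $H_2$ are carried by a compact set of Hausdorff dimension less than $m$.
\end{itemize}
\end{thm}

The exceptional event may depend on $(H_1,H_2)$. In~(ii), the subspaces need not be known. In any dimension, two depths thus handle rotationally symmetric populations with arbitrary axes and angular distributions, and $r+1$ depths handle mixtures of $r$ such components.

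The next result shows that the number $q$ in~(i) is optimal, and that the loss with one depth fewer can be almost total. By a random list, we mean a random element $(\delta_1,\ldots,\delta_m)$ of $C([-1,1])^m$.

\begin{thm}{\textbf{($q-1$ depths can be useless)}}\label{thlow}
Consider a deterministic or random list of $m\leq q-1$ Lipschitz distances, and let $0<\varepsilon<1$. There are non-random distributions $H_1,H_2$ with bounded densities such that, for equal priors,
\begin{itemize}
\item[(i)] the Bayes risk is at most $\varepsilon$;
\item[(ii)] with probability at least $1-\varepsilon$ over the list, every rule depending only on the DD-map $Z$ has misclassification probability at least $1/2-\varepsilon$.
\end{itemize}
\end{thm}

For $q\geq4$, this applies to the arc length, cosine and chord distance depths used jointly.

\section{Applications}\label{secappl}

\subsection{Supervised classification}

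Let $(W_i,Y_i)$, $i=1,\ldots,2n$, be independent copies of $(W,Y)$. The label $Y$ takes the values $1$ and $-1$, each with positive probability, and the corresponding conditional distributions of $W$ are $H_1$ and $H_2$. Consider the following DD-classifier.
\begin{enumerate}
\item From the first $n$ observations, compute the sample DD-map $\hat Z$, in which each $H_\ell$ is replaced by the empirical distribution of its class.
\item For $\lambda=1,\ldots,n$, choose (measurably) a maximizer $\hat g_\lambda$ of $\sum_{i\leq n}Y_i\,g(\hat Z(W_i))$ over the class $\mathcal G_\lambda$ of $\lambda$-Lipschitz functions $g:\R^{2m}\to[-1,1]$. Its values at the data solve a linear program.
\item Among the rules $\mathrm{sign}(\hat g_\lambda\circ\hat Z)$, with $\mathrm{sign}(0)=1$, keep one that makes the fewest errors on the last $n$ observations.
\end{enumerate}

\begin{thm}{\textbf{(Bayes consistency)}}\label{thcons}
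If the DD-map is sufficient, then the misclassification probability of this classifier, given the data, converges almost surely to the Bayes risk. This holds in particular
\begin{itemize}
\item[(i)] for all absolutely continuous $H_1,H_2$, with the list of Theorem~\ref{thmain};
\item[(ii)] for all $H_1,H_2$, with $q$ distances~(\ref{rand}) drawn independently of the data.
\end{itemize}
\end{thm}

This is compatible with the result of \citet{ZR09} that consistent procedures must behave locally. Here the separator becomes more flexible with $n$, while the distances never change.

\subsection{Multivariate data}

In $\R^p$, the main result holds for depths that satisfy the usual axioms. Let $\rho_*(z)=\|z\|^2$ and
$$
\rho_j(z)=\|z\|^2+\gamma_j\|z\|^{2j}e^{-\|z\|^2},\qquad j=0,\ldots,L(p),
$$
where $\gamma_j>0$ is so small that the Hessian of $\rho_j$ is everywhere at least the identity. For a distribution $P$ with a finite invertible covariance matrix $\Sigma_P$, put
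\begin{equation}\label{eucl}
D_j(x,P)=\big(1+E_P[\rho_j(\Sigma_P^{-1/2}(x-X))]\big)^{-1},\qquad j\in\{*,0,\ldots,L(p)\}.
\end{equation}
These are depths of Type~B in the terminology of \citet{ZS00}.

\begin{thm}{\textbf{(Multivariate version)}}\label{theucl}
On distributions with a finite invertible covariance matrix, each depth in~(\ref{eucl}) is affine-invariant, is maximal at the center of a centrally symmetric distribution, decreases along rays from its deepest point, vanishes at infinity and has convex regions. Every Lebesgue density on $\R^p$ with finite second moments is almost everywhere a Borel function of its $L(p)+2$ depths~(\ref{eucl}). For any two such densities, the classifier above, based on these depths, is almost surely Bayes consistent.
\end{thm}

In the plane, twelve unimodal depths with convex contours therefore recover any such density, whatever its number of modes or the shape of its support.

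\section{Discussion}\label{secdisc}

A single Lipschitz distance-based depth can discard almost all the information on the label. Our results show that this is a matter of how many depths are used, and that global depths are not in themselves an obstacle to Bayes optimality.

Two questions are left open. The first is the minimal length of a deterministic list of Lipschitz distances that is sufficient for all densities. We have placed it between $q$ and $L(q-1)+2$, hence between $3$ and $12$ on $\mathcal S^2$. In higher dimensions the gap is enormous, since lengths of sequences such as~(\ref{bad}) grow like the Ackermann function \citep{MS92}. The second question concerns finite samples. We prove no rate of convergence and no regularity of $G_H$. The constants $\varepsilon_j$ are small, so the distances~(\ref{dist}) are close to one another, and we make no claim on their practical performance.

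\appendix
\section*{Appendix}

We first relate depths, profiles and likelihood ratios. Let $P_k$ be the Gegenbauer polynomial of degree $k$ associated with $\Sp$, normalized by $P_k(1)=1$ (the Chebyshev polynomial if $q=2$). On $[-1,1]$, we have $|P_k|\leq1$ and $\mathcal LP_k=-k(k+q-2)P_k$. By Markov's inequality for polynomials, each derivative of $P_k$ is bounded there by a power of $k$.

\begin{lem}\label{lemprof}
(i) If $\Delta^ju_H(\theta)=\Delta^ju_H(\psi)$ for all $j\geq0$, then $\theta$ and $\psi$ have the same $H$-profile.

(ii) Let $S$ be a Borel set of full $(H_1+H_2)$-measure. Assume that any two points of $S$ with the same image under $Z$ have the same $H_1$-profile and the same $H_2$-profile. Then $Z$ is sufficient.
\end{lem}

\noindent Proof of Lemma~\ref{lemprof}.
(i) The kernel $(\theta'w)^i$ is positive definite. By \citet{Sc42}, $t^i$ is therefore a convex combination of $P_0,\ldots,P_i$, and the weight of $P_i$ is non-zero. From $K_0(t)=\sum_i2^{-i-1}t^i$, we get $K_0=\sum_ka_kP_k$ with $0<a_k\leq2^{-k}$.

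Let $\nu$ be the difference between the distributions of $\theta'W$ and $\psi'W$, and let $c_k=a_k\int P_k\,d\nu$. The assumption reads $\sum_kc_k\{k(k+q-2)\}^j=0$ for all $j\geq0$. With $\omega_k=k+(q-2)/2$, it follows that $\sum_kc_k\omega_k^{2j}=0$ for all $j\geq0$. The function $\sum_kc_k\cos(\omega_kz)$ is holomorphic on $|\mathrm{Im}\,z|<\log2$ and all its derivatives vanish at $0$, so it is zero. The $\omega_k$ are distinct and non-negative, hence all $c_k$ vanish. Thus $\nu$ annihilates all polynomials, and $\nu=0$.

(ii) Let $B(\theta,r)$ denote a closed ball and, with $0/0=0$, put
$$
\Lambda(\theta)=\limsup_{k\to\infty}\frac{H_1(B(\theta,1/k))}{(H_1+H_2)(B(\theta,1/k))}.
$$
By the differentiation theorem for Radon measures \citep[Corollary~2.14]{Ma95}, $\Lambda$ is a Borel version of $dH_1/d(H_1+H_2)$. It depends on $\theta$ only through the two profiles. By Lusin's theorem, there are compact sets $C_1\subset C_2\subset\cdots\subset S$, with a union of full measure, such that the restriction of $\Lambda$ to each $C_k$ is continuous. By assumption, $g(Z(\theta))=\Lambda(\theta)$ for $\theta\in\bigcup_kC_k$ defines a function $g$ on $\bigcup_kZ(C_k)$. As $Z$ is continuous and $C_k$ is compact, $g$ is continuous on each compact set $Z(C_k)$. Extended by zero, $g$ is Borel.
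\cqfd

\noindent Proof of Proposition~\ref{propL}.
The sequences satisfying~(\ref{bad}) form a finitely branching tree. By Dickson's lemma, every infinite sequence in $\N^p$ has indices $i<j$ with $\alpha_j-\alpha_i\in\N^p$. The tree thus has no infinite branch, and it is finite by K\"onig's lemma. For $p=1$, the longest sequence is $2,1$.

Let $p=2$. Terms on a common horizontal or vertical line must decrease strictly. Up to symmetry, there are three cases.
\begin{itemize}
\item If $\alpha_0=(1,0)$, the other terms lie on one axis, so there are at most three of them.
\item If $\alpha_0=(1,1)$, they lie on the two axes. The axis containing $\alpha_1$ carries at most three terms. The first term on the other axis then has index at most $4$, so that axis carries at most six.
\item If $\alpha_0=(2,0)$, they have the form $(0,b)$ or $(1,b)$. Again, the line containing $\alpha_1$ carries at most three terms, and the other line at most six.
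\end{itemize}
Hence $L(2)\leq10$. Equality holds for $(2,0),(1,2),(1,1),(1,0),(0,6),\ldots,(0,1)$.
\cqfd

\noindent Proof of Theorem~\ref{thmain}.
By~(\ref{lap}), $\mathbf D(\theta,H)$ determines $\Delta^ju_H(\theta)$ for $j\leq L$. Part~(i) thus follows from Theorem~\ref{thlap}, proved next, and Lemma~\ref{lemprof}(i). Part~(iii) follows from~(i) and Lemma~\ref{lemprof}(ii). For~(ii), apply~(iii) to the pair $(H,\sigma)$. The depths with respect to $\sigma$ are constant, so $f/(1+f)$ is almost everywhere a Borel function of $\mathbf D(\cdot,H)$.
\cqfd

The proof of Theorem~\ref{thlap} rests on the following algebraic lemma.

\begin{lem}\label{lemchain}
Let $A$ and $E$ be linear differential operators of order at most two, with real-analytic coefficients near a point of $\R^p$, that annihilate constants. Let $u$ be an analytic germ at this point. If $EA^ju=0$ for $0\leq j<L(p)$, then $EA^ju=0$ for all $j\geq0$.
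\end{lem}

\noindent Proof of Lemma~\ref{lemchain}.
Let $\mathbb F$ be the field of quotients of analytic germs at the point. Let $\mathcal D$ be the ring of operators $\sum_\alpha c_\alpha\partial^\alpha$ with coefficients in $\mathbb F$; it acts on $\mathbb F$. Put
$$
E_0=E,\qquad E_{j+1}=E_jA-AE_j,\qquad I_k=\sum_{j<k}\mathcal DE_j,\qquad I_0=\{0\}.
$$
A commutator with $A$ raises the order by at most one, so $E_j$ has order at most $j+2$. All elements of the left ideals $I_k$ annihilate constants.

We claim that $E_k\in I_k$ for some $k\leq L(p)$. Order $\N^p$ by $|\alpha|$ first and lexicographically next; this is a well-ordering compatible with addition. For $Q\in\mathcal D\setminus\{0\}$, let $e(Q)$ be the largest $\alpha$ with $c_\alpha\neq0$. Then $|e(Q)|$ is the order of $Q$, and $e(\partial^\beta Q)=\beta+e(Q)$ by the Leibniz rule.

Suppose that $E_j\notin I_j$ for $j=0,\ldots,L(p)$. The coset $E_j+I_j$ does not contain zero. Choose in it an element $R_j$ for which $\alpha_j=e(R_j)$ is minimal. Then $|\alpha_j|\leq j+2$, and $\alpha_j\neq0$ because $R_j$ annihilates constants. Assume that $\alpha_j=\beta+\alpha_i$ with $i<j$ and $\beta\in\N^p$. Since $R_i\in I_j$, the operator $R_j-c\,\partial^\beta R_i$ lies in $E_j+I_j$ for all $c\in\mathbb F$. A suitable $c$ cancels its leading term, which contradicts minimality. Hence $\alpha_0,\ldots,\alpha_{L(p)}$ satisfies~(\ref{bad}). This sequence has length $L(p)+1$, which is impossible. The claim follows.

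Take $k$ as in the claim. For $j<k$, we have $E_jA=E_{j+1}+AE_j\in I_k$, so $I_kA\subset I_k$. As $E\in I_k$, it follows that $EA^i\in I_k$ for all $i\geq 0$. On the other hand, induction gives $E_j\in\sum_{i\leq j}\mathcal DEA^i$. The assumption thus yields $E_ju=0$ for $j<k$, so every element of $I_k$ annihilates $u$.
\cqfd

\noindent Proof of Theorem~\ref{thlap}.
Write $L=L(p)$, $u_j=\Delta^ju$ and $\Phi=(u_0,\ldots,u_L)$. Let $r$ be the maximal rank of $d\Phi$. If $r=0$, then $u$ is constant and there is nothing to prove. Let $r\geq1$. We use twice that the zeros of a non-zero analytic function on a connected manifold form a null set.

\emph{The exceptional set.} The open set $\Omega$ on which $d\Phi$ has rank $r$ has a null complement. By the analytic constant rank theorem, $\Omega$ is a countable union of open sets $U_a$ such that $X_a=\Phi(U_a)$ is an embedded $r$-dimensional analytic submanifold of $\R^{L+1}$ and $\Phi:U_a\to X_a$ is a submersion. Let $N_{ab}$ be the set of points of $X_a\cap X_b$ at which the germs of $X_a$ and $X_b$ differ.

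Any $z\in N_{ab}$ has an open neighborhood $O$ such that $X_a\cap O$ is connected and $X_b\cap O$ is the zero set of an analytic function $g$ on $O$. If $g$ vanished on all of $X_a\cap O$, the two germs at $z$ would agree, since the dimensions are equal. Hence $X_a\cap X_b\cap O$ is null in $X_a$. Countably many such $O$ cover $N_{ab}$, which is therefore null in $X_a$. Preimages of null sets under submersions are null, so
$$
N=(M\setminus\Omega)\cup\bigcup_{a,b}\big(U_a\cap\Phi^{-1}(N_{ab})\big)
$$
has volume zero.

\emph{A local symmetry.} Let $x,y\notin N$ satisfy $\Phi(x)=\Phi(y)=z$, with $x\in U_a$ and $y\in U_b$. Then $X_a$ and $X_b$ agree near $z$. Choose analytic maps $\chi$ near $x$ and $\tilde\chi$ near $y$, with values in $\R^{p-r}$ and $\chi(x)=\tilde\chi(y)=0$, such that $(\Phi,\chi)$ and $(\Phi,\tilde\chi)$ are local diffeomorphisms into $X_a\times\R^{p-r}$. Then $\tau=(\Phi,\tilde\chi)^{-1}\circ(\Phi,\chi)$ is an analytic local diffeomorphism with $\tau(x)=y$. As germs at $x$,
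\begin{equation}\label{sym}
u_j\circ\tau=u_j
\end{equation}
for $j\leq L$.

\emph{Propagation.} Define $\tilde\Delta v=(\Delta(v\circ\tau^{-1}))\circ\tau$ near $x$, and let $E=\Delta-\tilde\Delta$. This operator has analytic coefficients and order at most two, and it annihilates constants. Whenever~(\ref{sym}) holds for an index $j$,
\begin{equation}\label{step}
Eu_j=\Delta u_j-\tilde\Delta(u_j\circ\tau)=u_{j+1}-u_{j+1}\circ\tau .
\end{equation}
Hence $Eu_j=0$ for $j<L$. Lemma~\ref{lemchain}, with $A=\Delta$, gives $Eu_j=0$ for all $j$. By~(\ref{step}) and induction, (\ref{sym}) holds for all $j$. Evaluating it at $x$ completes the proof.
\cqfd

\noindent Proof of Proposition~\ref{propatoms}.
Fix $\theta_1\neq\theta_2$. Let $g(w)$ be the vector of the differences $d(\theta_1,w)-d(\theta_2,w)$, for $d$ in the list. Then $\int g\,d\sigma=0$. By continuity, the range of the matrix $\int gg'\,d\sigma$ is the span of the values of $g$. There are thus linear combinations $h_1,h_2$ of the entries of $g$ such that $\int gh_\ell\,d\sigma=g(\theta_\ell)$. For a small $\varepsilon>0$, let $H_\ell$ consist of an atom of mass $\varepsilon$ at $\theta_\ell$ and a part with density $1-\varepsilon-\varepsilon h_\ell$. This is a probability measure with $\int g\,dH_\ell=0$, so $Z(\theta_1)=Z(\theta_2)$. But $dH_1/d(H_1+H_2)$ equals $1$ at the atom $\theta_1$ and $0$ at the atom $\theta_2$.
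\cqfd

\noindent Proof of Theorem~\ref{thrand}.
In each case, there are a compact set $S$ of full $(H_1+H_2)$-measure and compact sets $T_1,T_2$ of zero $m$-dimensional Hausdorff measure such that every point of $S$ has the same $H_\ell$-profile as some point of $T_\ell$. In~(i), take $S=T_\ell=\Sp$. In~(ii), take $S=\Sp$, and let $T_\ell$ be the unit sphere of an $(r+1)$-dimensional subspace containing $V_\ell$. In~(iii), take the given set for $S$ and $T_\ell$.

Fix $\ell$, and let $U_j=2^{-j-1}\varepsilon_j\Delta^ju_{H_\ell}$. Let $F(\theta)\in\R^m$ collect the $m$ random depths with respect to $H_\ell$. Call $\theta$ \emph{bad} if there are $j\geq0$ and $\psi\in T_\ell$ with $F(\psi)=F(\theta)$ and $U_j(\psi)\neq U_j(\theta)$. Requiring $|U_j(\psi)-U_j(\theta)|\geq1/k$, for given $j$ and $k$, defines a closed set of pairs $(\theta,\xi)$. Badness is therefore jointly measurable.

Fix $\theta$ and $j$, and condition on all variables other than $\xi_j=(\xi_{1j},\ldots,\xi_{mj})$. By~(\ref{lap}) and~(\ref{rand}),
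$$
F(\psi)-F(\theta)=Q(\psi)+\{U_j(\psi)-U_j(\theta)\}\,\xi_j ,
$$
where $Q$ is Lipschitz and does not involve $\xi_j$. If $\theta$ is bad through the index $j$, then $\xi_j$ lies in the image of $T_\ell\cap\{U_j\neq U_j(\theta)\}$ under the locally Lipschitz map $-Q/(U_j-U_j(\theta))$. This image is Lebesgue-null in $\R^m$. Each $\theta$ is thus bad with probability zero. By Fubini's theorem, the bad points almost surely form an $(H_1+H_2)$-null set.

Now let $\theta,\tilde\theta\in S$ satisfy $F(\theta)=F(\tilde\theta)$, with $\theta$ not bad. Choose $\psi\in T_\ell$ with the same $H_\ell$-profile as $\tilde\theta$. Then $F(\psi)=F(\theta)$, so $U_j(\psi)=U_j(\theta)$ for all $j$. By Lemma~\ref{lemprof}(i), $\theta$, $\psi$ and $\tilde\theta$ have the same $H_\ell$-profile. Remove from $S$ the bad points for $\ell=1,2$, and apply Lemma~\ref{lemprof}(ii).
\cqfd

\noindent Proof of Theorem~\ref{thlow}.
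Put $p=q-1$ and $\eta=\varepsilon/2$, and write $\theta=(\theta_1,\ldots,\theta_q)'$. Let $\varphi$ be the polar angle of $(\theta_{q-1},\theta_q)$, and let $R$ be the reflection that changes the sign of $\theta_q$. Let $c_{ik}$, for $i\leq p$ and $k\geq1$, be independent and uniform on $[0,2^{-k}/p]$. For an integer $N\geq1$, define
$$
h(\theta)=\sum_{i\leq p}\sum_{k\geq1}c_{ik}P_k(\theta_i),\qquad
s_N=\mathrm{sign}(\sin N\varphi),\qquad
v=(1-\eta)s_N+\eta h .
$$
Then $\int v\,d\sigma=0$, $|h|\leq1$ and $1-2\eta\leq|v|\leq1$. Let $H_1$ and $H_2$ have densities $1+v$ and $1-v$. The Bayes risk is $(1-\int|v|\,d\sigma)/2\leq\eta$. The rule that chooses $H_1$ on a set $A$ has risk $1/2-\int_Av\,d\sigma$. Every rule based on $Z$ thus has risk at least $1/2-\eta-b_N$, where
$$
b_N=\sup_{B\ \mathrm{Borel}}\Big|\int_{\{Z\in B\}}s_N\,d\sigma\Big|.
$$

We show below that, for each fixed list, $b_N\to0$ for almost every $c=(c_{ik})$. This proves the theorem. Indeed, $b_N$ is also the supremum of $|\int g(Z)s_N\,d\sigma|$ over continuous $g$ with values in $[0,1]$, so it is jointly lower semicontinuous in the list and $c$. Fubini's theorem provides one value of $c$ for which $b_N\to0$ for almost every list. It remains to take $N$ so large that $b_N\leq\eta$ with probability at least $1-\varepsilon$.

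\emph{Step 1: a reflection-invariant map of full rank.} Let $\mathcal T_jg(\theta)=\int\delta_j(\theta'w)g(w)\,d\sigma(w)$. By the Funk--Hecke formula, $\mathcal T_j$ multiplies spherical harmonics of degree $k$ by a number $a_j(k)$, which is bounded in $k$. The map $Z$ is an affine function of $(\mathcal T_jv)_{j\leq m}$, and $\mathcal T_jv$ depends linearly on the sequence $(a_j(k))_{k\geq1}$. By dropping redundant kernels and adding Gegenbauer polynomials as new ones, we may assume that there are exactly $p$ Lipschitz kernels, with linearly independent sequences. The original $Z$ is still a function of $\mathcal Tv=(\mathcal T_1v,\ldots,\mathcal T_pv)$, hence of
$$
\Psi_N=\Psi+\frac{1-\eta}{\eta}\,\mathcal Ts_N,\qquad\mbox{where }\Psi=\mathcal Th .
$$

The map $\Psi$ is smooth and $\Psi\circ R=\Psi$. Choose $k_1,\ldots,k_p\geq1$ with $\det(a_j(k_i))\neq0$. On $\{\theta_q\neq0\}$, use the coordinates $\theta_1,\ldots,\theta_p$. The Jacobian of $\Psi$ is then $\det(\sum_ka_j(k)c_{ik}P_k'(\theta_i))_{j,i}$. With the other coefficients fixed, this is a polynomial in $c_{1k_1},\ldots,c_{pk_p}$, in which their product has coefficient $\det(a_j(k_i))\prod_iP'_{k_i}(\theta_i)$. This coefficient is non-zero for almost every $\theta$. By Fubini's theorem, for almost every $c$, the differential $d\Psi$ is invertible on an open set of full measure. Fix such a $c$.

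\emph{Step 2: the perturbation is small.} If $g_N$ is uniformly bounded and tends to zero weakly-$*$ in $L^\infty(\sigma)$, then $\mathcal Tg_N\to0$ in $C^1$. Indeed, the kernels are Lipschitz, so we may differentiate under the integral. As $\theta$ varies, the functions $w\mapsto\delta_j(\theta'w)$ and $w\mapsto\nabla_\theta\delta_j(\theta'w)$ range over compact subsets of $L^1(\sigma)$, because rotations act continuously on that space. The convergence is therefore uniform in $\theta$.

This applies to $s_N$. It also applies to $t_N=t(N\varphi)$, where $t$ is the periodic primitive of $\mathrm{sign}(\sin)$ with mean zero. Since $\mathcal T$ commutes with rotations, $\mathcal Ts_N=N^{-1}\partial_\varphi\mathcal Tt_N$. Consequently,
\begin{equation}\label{small}
\|\Psi_N-\Psi\|_{C^1}=o(1),\qquad\|\Psi_N-\Psi\|_\infty=o(1/N).
\end{equation}

\emph{Step 3: pairing points with opposite labels.} Fix $\kappa>0$ and a compact set $C\subset\{\theta_q>0\}$, with $\sigma(C)\geq1/2-\kappa$, on which $d\Psi$ is invertible. Then $d\Psi$ is also invertible on $RC$. By~(\ref{small}) and the inverse function theorem, there is $r_0>0$ such that, for large $N$, $\Psi_N$ is a diffeomorphism on each ball of radius $r_0$ centered in a fixed neighborhood of $C\cup RC$, with uniform bi-Lipschitz constants. Moreover, $\Psi_N(\theta)-\Psi_N(R\theta)=o(1/N)$ uniformly in $\theta$. For $\theta$ near $C$, there is thus a unique point $\tau_N(\theta)$ in the ball about $R\theta$ such that
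$$
\Psi_N(\tau_N(\theta))=\Psi_N(\theta),
$$
and $\tau_N(\theta)=R\theta+o(1/N)$ uniformly on $C$.

The map $\tau_N$ is $C^1$, with $d\tau_N(\theta)=d\Psi_N(\tau_N(\theta))^{-1}d\Psi_N(\theta)$. Its absolute Jacobian $J_N$ therefore tends to $1$ uniformly on $C$. For large $N$, it is injective on $C$, since two points with the same image are close to each other and have the same value of $\Psi_N$. Also, $\tau_N(C)$ is disjoint from $C$. Finally, $N\varphi\circ\tau_N=-N\varphi+o(1)$ on $C$, and $\varphi$ is uniformly distributed under $\sigma$. Hence $s_N\circ\tau_N=-s_N$ on $C$, outside a set of measure $o(1)$.

For $A=\{Z\in B\}$ and $\theta\in C$, we have $\theta\in A$ if and only if $\tau_N(\theta)\in A$. A change of variables gives, uniformly in $B$,
$$
\Big|\int_As_N\,d\sigma\Big|
\leq\int_C|s_N+(s_N\circ\tau_N)J_N|\,d\sigma+1-\sigma(C)-\sigma(\tau_N(C))
\leq2\kappa+o(1).
$$
As $\kappa$ is arbitrary, $b_N\to0$.
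\cqfd

\noindent Proof of Theorem~\ref{thcons}.
For a continuous distance, the sample depth converges uniformly to the population depth almost surely \citep[Theorem~6]{PPP18}. We only use that $\hat Z\to Z$ uniformly on compact sets, almost surely.

Fix $\lambda$, and put $J(g)=E[Yg(Z(W))]$ and $J_\lambda=\sup_{\mathcal G_\lambda}J$. For $g\in\mathcal G_\lambda$, we have $|g\circ\hat Z-g\circ Z|\leq\min(2,\lambda\|\hat Z-Z\|)$. The empirical and population means of this bound tend to zero almost surely. Also, the empirical distribution of the $(Z(W_i),Y_i)$ converges almost surely in the bounded Lipschitz metric \citep[Theorems~11.3.3 and~11.4.1]{Du02}. Hence both $n^{-1}\sum_{i\leq n}Y_ig(\hat Z(W_i))$ and $E[Yg(\hat Z(W))\mid\mbox{data}]$ converge to $J(g)$, uniformly on $\mathcal G_\lambda$. It follows that
$$
E[Y\hat g_\lambda(\hat Z(W))\mid\mbox{data}]\to J_\lambda\quad\mbox{almost surely.}
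$$

Let $\mu(W)=E[Y\mid W]$. For any function $v$ with values in $[-1,1]$, the excess risk of $\mathrm{sign}(v)$ over the Bayes risk is
$$
E\big[|\mu(W)|\,1\{\mathrm{sign}\,v(W)\neq\mathrm{sign}\,\mu(W)\}\big]\leq E|\mu(W)|-E[Yv(W)].
$$
By sufficiency, $\mu(W)$ is a Borel function of $Z(W)$. Its sign can be approximated in $L^1$ by Lipschitz functions of $Z(W)$ with values in $[-1,1]$. Thus $J_\lambda\to E|\mu(W)|$ as $\lambda\to\infty$.

Finally, by Hoeffding's inequality, the probability that one of the $n$ validation error rates differs from the corresponding risk by more than $t>0$ is at most $2ne^{-2nt^2}$, which is summable. Almost surely, the upper limit of the excess risk of the selected rule is therefore at most $E|\mu(W)|-J_\lambda$ for every $\lambda$, and so it is zero. Parts~(i) and~(ii) follow from Theorems~\ref{thmain} and~\ref{thrand}, after conditioning on the distances in~(ii).
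\cqfd

\noindent Proof of Theorem~\ref{theucl}.
Affine invariance holds because $\rho_j$ is radial. The function $1/D_j(\cdot,P)$ is strictly convex and tends to infinity with $\|x\|$. It is symmetric about any center of central symmetry of $P$. This gives the other listed properties.

Let $P$ have a density $f$ with finite second moments, so that $\Sigma_P$ is invertible. By affine invariance, we may assume that $\Sigma_P$ is the identity. The function $u(x)=E_P[e^{-\|x-X\|^2}]$ is real-analytic. Now $\Delta^je^{-\|z\|^2}$ is $e^{-\|z\|^2}$ times a polynomial of degree exactly $j$ in $\|z\|^2$. The depths~(\ref{eucl}) therefore determine $\Delta^ju(x)$ for $j\leq L(p)$. By Theorem~\ref{thlap}, two points $x,y$ outside a null set that have the same depths satisfy
$$
E_P[\|x-X\|^{2j}e^{-\|x-X\|^2}]=E_P[\|y-X\|^{2j}e^{-\|y-X\|^2}]\qquad\mbox{for all }j\geq0 .
$$
The Laplace transforms of $\|x-X\|^2$ and $\|y-X\|^2$ are analytic on $(0,\infty)$ and agree to infinite order at $1$. Hence they are equal, and $P(B(x,r))=P(B(y,r))$ for all $r$. If $x$ and $y$ are Lebesgue points of $f$, then $f(x)=f(y)$. The argument based on Lusin's theorem in Lemma~\ref{lemprof}(ii) shows that $f$ is almost everywhere a Borel function of the depths.

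For two such densities, $f_1/(f_1+f_2)$ is then almost everywhere a Borel function of the DD-map. The sample covariance matrices converge almost surely. The bounded part of $\rho_j(Az)$ is continuous in the invertible matrix $A$, uniformly in $z$. By the law of large numbers, the reciprocal of each sample depth thus converges almost surely at all points of a countable dense set. By convexity, it converges uniformly on compact sets. The proof of Theorem~\ref{thcons} now applies.
\cqfd

\end{document}
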